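# The Sample Complexity of Efficiently Learning Parities of Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parity of $s$ halfspaces in $\mathbb R^d$, for fixed $d$, can be learned from $\tilde O(s)$ examples, although it may have $\Theta(s^d)$ regions. We ask how many examples a polynomial-time learner needs. Our lower bounds, which are conditional or hold in restricted models, indicate that it needs about one per region. For every $k\le s$ we give an agnostic learner that uses $\tilde O(s^d/k^{d-1})$ examples and time $2^{\tilde O(k)}$. We match this whole curve with an unconditional lower bound for low-degree tests, and deduce a lower bound for statistical queries. For unrestricted efficient learners, any improvement of the exponent $d$ under classification noise would decode Reed–Muller codes of nearly linear degree from a constant rate of random errors. Any improvement for symmetric functions of halfspaces, without noise, would give natural proofs against $\mathrm{ACC}^0$. Under the sparse LPN assumption, the exponent for noise-free parities grows with $d$. The uniform distribution is different: there we learn every parity of $s$ halfspaces in polynomial time from $s^{d/2+O(1)}$ examples.

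**Additional Key Words and Phrases:** Computational learning, hyperplane arrangements, time–sample tradeoffs

## 1. Introduction

Bshouty, Goldman, Mathias, Suri, and Tamaki [1998] showed that the class $\mathcal C_s^d$ of all Boolean functions of $s$ halfspaces in $\mathbb R^d$ is learnable in polynomial time for fixed $d$. Their running example is the parity function, which colors the regions of an arrangement like a checkerboard.

Let $\mathcal P_s^d$ be the class of parities of at most $s$ halfspaces. Let $\mathcal S_s^d\supseteq\mathcal P_s^d$ be the class of *symmetric* functions of at most $s$ halfspaces, whose value at a point depends only on how many of the halfspaces contain it.

Both classes have VC-dimension $O(s\log s)$, so exhaustive search learns them from $\tilde O(s)$ examples. For unions of halfspaces, greedy covering attains this sample size in polynomial time [Blumer et al. 1989]. We ask whether the same is possible for parities. *Does an efficient learner pay for each halfspace, or for each region?*

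## 2. Limitations of the Pair-Covering Technique

The algorithm of Bshouty et al. greedily selects hyperplanes until every positive example is separated from every negative one. It then labels each resulting region according to the examples in it. Their Theorem 5 states that $\tilde O(ds/\epsilon)$ examples suffice, so that only the running time is exponential in $d$.

That bound needs correction when $d\ge2$. The class $\mathcal C_s^d$ shatters a set with one point in each region of an arrangement, so every learner needs $\Omega(s^d)$ examples [Blumer et al. 1989]. The count in their Appendix A is valid for one fixed Boolean function, but it omits the choice of that function. Their polynomial-time learnability result survives with a larger sample.

For parity there is no such statistical obstacle, since the Boolean function is fixed. However, the algorithm makes no useful prediction in a region that contains no example. Our question is whether some other efficient algorithm can.

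## 3. Our Contributions

The table shows the exponent of $s$ in the number of examples used by an efficient learner.

| Setting | Upper bound | Lower bound | Basis of the lower bound |
|---|---|---|---|
| $\mathcal P_s^d$, no noise | $d$ | $d$ | low-degree tests and statistical queries |
| $\mathcal P_s^d$, no noise | $d$ | $\Omega(\log d)$ | sparse LPN |
| $\mathcal P_s^d$, classification noise | $d$ | $d$ | hardness of Reed–Muller decoding |
| $\mathcal S_s^d$, no noise | $d$ | $d$ | pseudorandom functions in $\mathrm{ACC}^0$ |
| $\mathcal P_s^d$, no noise, uniform distribution | $(d+9)/2$ | $d/2$ | low-degree tests |

The first and last lower bounds are unconditional but concern restricted models. The other three are conditional and apply to every efficient learner, whatever the form of its hypothesis. The bounds with exponent $d$ hold already in the plane.

Section 6 gives an algorithm that trades time for examples, from polynomial time and $\tilde O(s^d)$ examples to exponential time and $\tilde O(s)$ examples. Section 7 matches this tradeoff by bounding all correlations of a random parity of halfspaces.

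Section 8 treats unrestricted learners. Its main tool simulates low-degree polynomials on an $N$-point Boolean cube with only $N^{1/d+o(1)}$ halfspaces. This is essentially the fewest that can separate $N$ points at all.

Section 9 shows that pair covering followed by linear algebra learns parities under the uniform distribution. For large $d$, its sample size is roughly the square root of the number of regions.

## 4. Preliminaries

Throughout, $d\ge2$ is fixed and constants may depend on it. The notation $\tilde O$ hides powers of $\log(s/\epsilon)$. Halfspaces are closed and may be repeated.

A learner is given $s$ and $\epsilon$, and must output a hypothesis of error at most $\epsilon$ with probability at least $2/3$. Unless stated otherwise, it must do so for every distribution. It is *efficient* if it runs in polynomial time and its hypothesis can be evaluated in polynomial time. Our algorithms use unit-cost arithmetic. Our reductions produce only integer points with $O(\log s)$ bits.

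Under *classification noise* of rate $\eta$, each label is flipped independently with probability $\eta$. An *agnostic* learner receives arbitrarily distributed labels and must come within $\epsilon$ of the best concept in the class. Running it with accuracy $(1-2\eta)\epsilon$ handles classification noise.

We use three known results. A *simplex* is an intersection of at most $d+1$ halfspaces, possibly unbounded.

**THEOREM 1 [Chazelle 1993].** *There is a constant $b$ such that, for any $s$ hyperplanes in $\mathbb R^d$ and any $1\le k\le s$, there is a rooted tree of $O((s/k)^d)$ simplices with the following properties. The root is $\mathbb R^d$. Each internal node is the union of its at most $b$ children, which have disjoint interiors. The interior of each leaf meets at most $k$ of the hyperplanes.*

**THEOREM 2 [Beretta et al. 2025].** *Let $p$ be a distribution on $\{1,\dots,R\}\times\{0,1\}$ with $\sum_c\min\{p(c,0),p(c,1)\}\ge\iota$. With probability at least $1-\delta$, a sample of size $O\big((\sqrt{R\log(1/\delta)}+\log(1/\delta))/\iota\big)$ contains both $(c,0)$ and $(c,1)$ for some $c$.*

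**THEOREM 3 [Beigel and Tarui 1994].** *A function of $\ell$ bits computed by polynomial-size $\mathrm{ACC}^0$ circuits is a symmetric function of $2^{(\log \ell)^{O(1)}}$ conjunctions, each involving $(\log\ell)^{O(1)}$ variables.*

We also use the standard conversion of a learner into a test.

**LEMMA 1.** *Suppose a learner uses at most $N/4$ examples when $\epsilon=1/4$. Given a table of $N$ distinct labeled points, run the learner on the uniform distribution over the table. Accept if it halts within its time bound and its hypothesis agrees with at least $3N/4$ labels. A table labeled by a concept in the class is accepted with probability at least $2/3$. A table with independent uniform labels is accepted with probability at most $e^{-N/32}$.*

PROOF. The first claim is immediate. In the second case, at least $3N/4$ labels are independent of the hypothesis. The conditional expected agreement is therefore at most $5N/8$, and Hoeffding's inequality applies. □

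## 5. Previous Work

Decatur et al. [1999] constructed classes for which efficient learners need more examples than inefficient ones. Daniely et al. [2013] found such a gap for halfspaces over sparse vectors. Hardness results for functions of halfspaces [Daniely and Vardi 2021] and recent algorithms for them [Alman et al. 2026] concern growing dimension. In fixed dimension, we know of no earlier efficient learner for $\mathcal P_s^d$ with exponent below $d$.

The closest lower bound we know comes from random $d$-XOR, whose assignments are parities of axis-parallel halfspaces. Its conjectured hardness suggests the exponent $d/2$ in the presence of noise. It says nothing in the plane or without noise. Random XOR also has a subexponential time–sample tradeoff [Raghavendra et al. 2017]. Related parities of comparisons appear in the expand-accumulate codes of Boyle et al. [2022].

Several of our ingredients are borrowed. The projection estimate in Section 7 is a discrete form of the energy argument of Kaufman [1968]. The passage from the distance of a code to small bias follows Naor and Naor [1993]. The observation that a congruence confines lattice points to few hyperplanes goes back to Marsaglia [1968]. The duplication of noisy labels in Section 8.2 is a form of cloning [Brennan et al. 2019]. The recursion in Section 8.3 is that of Braun et al. [2025], and our contribution there is its geometric realization. Beretta et al. [2025] proved Theorem 2 in order to find the relevant variables of a junta. We use it in the same way to find hyperplanes.

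## 6. Trading Time for Examples

### 6.1. The Algorithm

A *$k$-tree* is a binary decision tree in which each internal node tests membership in a simplex and each leaf holds a concept from $\mathcal S_k^d$.

Draw a sample $S$ of size $m$. Call a subset of $S$ *simple* if it has the form
$$(S\cap\Delta_0)\setminus(\Delta_1\cup\dots\cup\Delta_j),$$
where the $\Delta_i$ are simplices and $0\le j\le b$. Call a $k$-tree simple if the examples reaching each node form a simple set.

Let $L=O((s/k)^d)$ be the bound in Theorem 1. The algorithm returns a simple $k$-tree with at most $L$ leaves that makes the fewest mistakes on $S$.

### 6.2. Analysis

**THEOREM 4.** *For $1\le k\le s$, this algorithm agnostically learns $\mathcal S_s^d$ from*
$$m=\tilde O\!\left(\frac{s^d}{k^{d-1}\epsilon^2}\right)$$
*examples, in time $m^{O(k)}$.*

PROOF. Halfspaces cut out $O(m^d)$ subsets of $S$, and these can be listed in polynomial time. Hence so can the simple sets.

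For a simple set $R$, let $E(R,j)$ be the fewest mistakes on $R$ made by a $k$-tree with at most $j$ leaves that sends a simple subset of $R$ to each node. Exhaustive search finds $E(R,1)$ in time $m^{O(k)}$. For $j>1$, the value $E(R,j)$ is the minimum of $E(R,1)$ and the quantities
$$E(R\cap\Delta,i)+E(R\setminus\Delta,j-i),$$
over $1\le i<j$ and simplices $\Delta$ for which both parts are simple. Dynamic programming thus finds the best tree in the stated time.

Next, every $f\in\mathcal S_s^d$ agrees on $S$ with a simple $k$-tree having at most $L$ leaves. Enlarge the halfspaces of $f$ slightly, so that their boundaries are distinct and avoid $S$, and apply Theorem 1. Translate everything by a small generic vector, so that no example lies on the boundary of a simplex. Neither step changes $f$ on $S$.

Replace each internal node by a chain that tests its children in order. The resulting tree is simple. Inside a leaf simplex all but $k$ of the halfspaces are constant, so $f$ agrees there with a concept from $\mathcal S_k^d$.

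Finally, $k$-trees with at most $L$ leaves induce $m^{O(Lk)}$ labelings of any $2m$ points. By uniform convergence [Vapnik and Chervonenkis 1971], with probability at least $2/3$ their true and empirical errors all differ by $O(\sqrt{Lk\log m/m})$. This is at most $\epsilon/2$ for the stated $m$. □

## 7. A Matching Lower Bound

### 7.1. Random Parities of Halfspaces

In this section labels are $\pm1$. Choose $a_1,\dots,a_s$ uniformly from $[-1,1]^d$ and $b_1,\dots,b_s$ uniformly from $[-2d,2d]$, all independently, and put
$$f(x)=\prod_{i=1}^s(-1)^{[a_i\cdot x\ge b_i]}.$$
For $n\ge1$, a set is *$1/n$-separated* if its points have pairwise $\ell_\infty$-distance at least $1/n$. Such a subset of $[0,1]^d$ has at most $(n+1)^d$ points.

**THEOREM 5.** *For every nonempty $1/n$-separated set $T\subseteq[0,1]^d$,*
$$\Big|\mathbf E\prod_{x\in T}f(x)\Big|\le\exp\!\left(-\frac{s\,|T|^{1/d}}{96\,d\,n}\right).$$

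PROOF. Let $t=|T|$, and let $p$ be the probability that one random halfspace $\{a\cdot x\ge b\}$ contains an odd number of points of $T$. The expectation equals $(1-2p)^s$.

Fix $x\in T$, and suppose its $i$th nearest neighbor in $T$ is at distance $r$. Packing cubes of side $1/n$ gives $i\le(2rn+1)^d\le(3rn)^d$. Therefore
$$\sum_{x'\in T\setminus\{x\}}\frac1{\|x-x'\|_\infty}\le3n\sum_{i<t}i^{-1/d}\le6n\,t^{1-1/d}.$$

Set $w=1/(12n\,t^{1-1/d})$. Call $x$ *isolated* if $|a\cdot(x-x')|>w$ for every other $x'\in T$. Conditioning on all coordinates of $a$ except one where $|x-x'|$ is largest shows that
$$\Pr[|a\cdot(x-x')|\le w]\le w/\|x-x'\|_\infty .$$
So each point is isolated with probability at least $1/2$.

When $b$ passes the projection $a\cdot x$ of an isolated point, the number of points in the halfspace changes by one. That number is therefore odd throughout one of the two open intervals of length $w/2$ adjacent to $a\cdot x$. These intervals lie in $[-2d,2d]$, and those of different isolated points are disjoint. Hence
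$$p\ge\frac t2\cdot\frac w2\cdot\frac1{4d}=\frac{t^{1/d}}{192\,dn}=:q.$$
When $b>d$ the halfspace misses $T$, so $1-p\ge1/4\ge q$. Thus $|1-2p|^s\le e^{-2qs}$. □

For $k\ge1$ define
$$n_k=\left\lfloor\frac{s}{96\,d^2\,k^{1-1/d}\ln s}\right\rfloor .$$

**COROLLARY 6.** *Suppose $n_k\ge1$. Let $X\subseteq[0,1]^d$ be $1/n_k$-separated, and let $u$ be uniform in $\{\pm1\}^X$. Every nonempty product of labels of $f$ on $X$ has expectation at most $s^{-d}$ in absolute value. Every real polynomial $F$ of degree at most $k$ in the labels satisfies*
$$|\mathbf E F(f|_X)-\mathbf E F(u)|\le\sqrt{2s^{-d}\operatorname{Var}F(u)}.$$

PROOF. By Theorem 5, a product of $t$ labels has expectation at most $s^{-d\min\{t,k\}}$ in absolute value. Since $|X|\le s^d$, the squares of these expectations, summed over all sets of size $1$ through $k$, total at most $\sum_{t\ge1}s^{-dt}\le2s^{-d}$. Expand $F$ in multilinear monomials and apply the Cauchy–Schwarz inequality. □

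Take $X$ to be a grid with
$$N=n_k^d=\Omega\!\left(\frac{s^d}{k^{d-1}\log^ds}\right)$$
points. By Lemma 1, a learner using $N/4$ examples distinguishes $f|_X$ from random labels. Corollary 6 says that no degree-$k$ polynomial separates the two cases, even when it sees the whole table. The low-degree framework treats degree $k$ as a proxy for time $2^{\tilde O(k)}$ [Hopkins 2018]. In that framework, the tradeoff of Theorem 4 is optimal for every $k$, up to logarithmic factors.

Now let $X$ consist of $N$ uniform points of the cube. It is $1/n_k$-separated with probability at least $1-N^2(2/n_k)^d$. For polylogarithmic $k$, the corollary therefore applies to $s^{d/2}/\operatorname{polylog}s$ uniform examples. A learner for the uniform distribution yields a test by training on half the examples and validating on the rest. This gives the last lower bound in our table.

### 7.2. Statistical Queries

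A *relative statistical query* consists of a predicate $\chi$ of one labeled example and parameters $\mu,\theta\in(0,1]$. Let $P=\Pr[\chi(x,f(x))=1]$. The oracle returns a number within $\mu P$ of $P$, but may return $\bot$ if $P<\theta$. The standard simulation of a query uses on the order of $1/(\mu^2\theta)$ examples or more [Aslam and Decatur 1995].

**THEOREM 7.** *Let $k\ge4$. Suppose an algorithm learns $\mathcal P_s^d$ to error $1/4$ under the uniform distribution on $[0,1]^d$, using unlabeled examples and at most $2^k$ relative statistical queries. Then it must use a query with*
$$\frac1{\mu^2\theta}=\Omega\!\left(\Big(\frac{s}{k\log s}\Big)^d\right).$$

PROOF. Let $n=n_{2k}$ and $N=n^d$. We may assume $N>128k$, since otherwise the claimed bound is $O(1)$. Suppose for contradiction that all queries have $\mu^2\theta>128k/N$.

Fix $\phi:[0,1]^d\to[-1,1]$, and put $Z=\int\phi f$ and $\sigma^2=\int\phi^2$. For $v\in[0,1/n)^d$, let $Z_v$ and $\sigma_v^2$ be the averages of $\phi f$ and $\phi^2$ over the grid $v+\frac1n\{0,\dots,n-1\}^d$.

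With independent uniform labels in place of $f$, the $4k$th moment of $Z_v$ would be at most $(4k\sigma_v^2/N)^{2k}$. Applying Corollary 6 to the polynomial $Z_v^{2k}$ therefore gives $\mathbf E Z_v^{2k}\le2(4k\sigma_v^2/N)^k$. Since $Z$ is the average of the $Z_v$, the inequalities of Minkowski and Jensen give $\mathbf EZ^{2k}\le2(4k\sigma^2/N)^k$. Hence
$$\Pr\big[|Z|>4\sigma\sqrt{k/N}\big]\le2\cdot4^{-k}.\tag{1}$$

Write a query as $\chi(x,y)=\psi(x)+y\phi(x)$, and let $P_0=\int\psi$. Then $P=P_0+Z$ and $\sigma^2\le P_0$. Answer $P_0$ if $P_0\ge\theta/2$, and answer $\bot$ otherwise.

Outside the event in (1), we have $|Z|\le\mu\sqrt{\theta P_0/8}$. In the first case this gives $|Z|\le\mu P_0/2\le\mu P$. In the second it gives $P<\theta$. So the answer is valid.

These answers do not depend on $f$. Once the learner's random choices are fixed, they determine its queries and its hypothesis $h$. Apply (1) to each query and to $\phi=h$. Except with probability $2(2^k+1)4^{-k}<1/7$, all answers are valid and $\int hf<1/2$. The error of $h$ then exceeds $1/4$, a contradiction. □

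## 8. Lower Bounds for All Efficient Learners

Low-degree bounds need not hold for all algorithms, as Błasiok et al. [2026] illustrate. We therefore give reductions that place no restriction on the learner.

### 8.1. Simulating Polynomials by Halfspaces

**LEMMA 2.** *Let $1\le r=o(\ell/\log\ell)$ and $M=2^{o(\ell)}$. For large $\ell$ there are an injection $\pi:\{0,1\}^\ell\to\mathbb Z^d$, computable in time $2^{O(\ell)}$, and a number $s=2^{\ell/d+o(\ell)}$ with the following property. Let $g_1,\dots,g_M:\{0,1\}^\ell\to\{0,1\}$ each depend on at most $r$ variables. Then there are at most $s$ halfspaces such that the number containing $\pi(x)$ equals $\sum_j g_j(x)$ plus a constant.*

PROOF. Let $B=\lceil2\log_2\ell\rceil$, and split $x$ into $D=\lceil\ell/B\rceil$ blocks of at most $B$ bits. Choose distinct primes $p_1,\dots,p_D$ in $[2^B,2^{B+1}]$. They exist for large $\ell$ by the prime number theorem, and their product $P$ is $2^{\ell+O(\ell/\log\ell)}$.

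Let $z(x)\in\{0,\dots,P-1\}$ be the integer whose residue modulo $p_i$ is the $i$th block of $x$. Put $n=\lceil P^{1/d}\rceil$. Define $\pi(x)$ to be the vector of the $d$ digits of $z(x)$ in base $n$, least significant first.

Fix $g_j$. Choose a nonempty set of at most $r$ blocks containing its variables, and let $Q$ be the product of their primes. Then $g_j(x)=1$ exactly when $z(x)\bmod Q$ lies in a certain set of at most $2^{Br}$ residues.

Let $a$ be the vector $(1,n,\dots,n^{d-1})$ with its entries reduced modulo $Q$. Then
$$a\cdot\pi(x)\equiv z(x)\pmod Q,\qquad 0\le a\cdot\pi(x)<dnQ .$$
Each residue thus corresponds to at most $dn$ values of $a\cdot\pi(x)$. So there is a set $V$ of at most $dn2^{Br}$ integers with
$$g_j(x)=\sum_{v\in V}\big([a\cdot\pi(x)\ge v]+[a\cdot\pi(x)\le v]-1\big).$$
Summing over $j$ uses at most $2dnM2^{Br}=2^{\ell/d+o(\ell)}$ halfspaces. □

### 8.2. The Exponent $d$

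The Reed–Muller code $\mathrm{RM}(\ell,r)$ consists of the truth tables of polynomials of degree at most $r$ in $\ell$ variables over $\mathbb F_2$. To our knowledge, decoding from a constant rate of random errors in time $2^{O(\ell)}$ is known only for $r=O(\sqrt\ell)$ [Saptharishi et al. 2017].

**THEOREM 8.** *Fix $d\ge2$, $\alpha>0$, and $0<\eta<1/2$. Suppose $\mathcal P_s^d$ is efficiently learnable under classification noise of rate $\eta$ from $s^{d-\alpha}\operatorname{poly}(1/\epsilon)$ examples. Then there is a constant $\eta_0>0$ such that, for every $r=o(\ell/\log\ell)$, the code $\mathrm{RM}(\ell,r)$ can be decoded from independent errors of rate $\eta_0$ in time $2^{O(\ell)}$, with success probability at least $2/3-o(1)$.*

PROOF. Let $N=2^\ell$. A codeword is a sum of at most $(\ell+1)^r=2^{o(\ell)}$ monomials. By Lemma 2 it equals $f\circ\pi$ for some $f\in\mathcal P_s^d$ with $s=N^{1/d+o(1)}$. One further halfspace, containing every $\pi(x)$, corrects the constant if necessary.

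Set $\epsilon=2^{-r-2}$ and $\beta=\alpha/(2d)$. For large $\ell$ the learner uses $m\le N^{1-\beta}$ examples. Draw $m$ uniform points of $\{0,1\}^\ell$. With $K=\lceil1/\beta\rceil$, the probability that some point occurs more than $K$ times is at most $N(m/N)^{K+1}=o(1)$.

Repeated points need independent noise, but the received word supplies only one bit per point. Define $\eta_0$ by
$$\frac{1-\eta_0}{\eta_0}=\Big(\frac{1-\eta}{\eta}\Big)^K .$$
Let $\mu_c$ be the distribution of $K$ independent copies of the bit $c$, each flipped with probability $\eta$, and put
$$\nu_y=\frac{(1-\eta_0)\mu_y-\eta_0\mu_{1-y}}{1-2\eta_0}.$$
The choice of $\eta_0$ makes $\nu_y$ nonnegative, so it is a probability distribution. Moreover, $(1-\eta_0)\nu_c+\eta_0\nu_{1-c}=\mu_c$.

For a point $x$ with received bit $y$, draw $K$ labels from $\nu_y$ and use them for successive occurrences of $\pi(x)$. The resulting sample is within statistical distance $o(1)$ of a sample from $f$ with classification noise $\eta$.

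If the learner succeeds, its hypothesis gives a word within relative distance $2^{-r-2}$ of the codeword. This is less than half the relative minimum distance $2^{-r}$, so the decoder of Reed [1954] recovers the codeword. □

For symmetric functions no noise is needed.

**THEOREM 9.** *Fix $d\ge2$ and $\alpha>0$. Suppose $\mathcal S_s^d$ is efficiently learnable to error $1/4$ from $O(s^{d-\alpha})$ noise-free examples. Then there is a randomized test on truth tables of $\ell$-bit functions, running in time $2^{O(\ell)}$, that accepts a random table with probability $o(1)$. For every function family in $\mathrm{ACC}^0$ and all large $\ell$, it accepts that function's table with probability at least $2/3$.*

PROOF. Apply Lemma 2 with $r=\lceil\sqrt\ell\,\rceil$ and $M=2^r$. By Theorem 3, each $\mathrm{ACC}^0$ function has the form $f\circ\pi$ with $f\in\mathcal S_s^d$ once $\ell$ is large. Since $s^{d-\alpha}=o(2^\ell)$, Lemma 1 supplies the test. □

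Such a test is a randomized natural proof against $\mathrm{ACC}^0$ [Razborov and Rudich 1997]. Fixing all but $\kappa^{\delta/2}$ input bits shows that it breaks any pseudorandom function in $\mathrm{ACC}^0$ with key length $\kappa$ and claimed security $2^{\kappa^\delta}$. Boneh et al. [2018] conjecture that such functions exist, even with exponential security.

Theorem 4 with $k=1$ attains the exponent $d$ in the settings of both Theorem 8 and Theorem 9.

### 8.3. Parities without Noise

We use the following form of the sparse learning parity with noise (LPN) assumption. See Alekhnovich [2003], Applebaum et al. [2010], and Dao and Jain [2024] for background.

**ASSUMPTION.** There is an integer $q\ge3$ such that the following holds for every $\delta\in(0,1)$. Let $A$ have $n$ columns and $\lfloor n^{1+\delta/q}\rfloor$ independent uniform rows of weight three over $\mathbb F_2$. Let $u$ be uniform, and let the entries of $e$ be independently $1$ with probability $n^{\delta-1}$. Then every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $(A,Au+e)$ from $(A,\text{uniform})$.

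**THEOREM 10.** *Let $L=\lfloor\log_3(2d+1)\rfloor$. Under this assumption, no efficient algorithm learns $\mathcal P_s^d$ to error $1/4$ from $o(s^{1+(L-1)/(q+1)})$ noise-free examples.*

PROOF. For a large integer $v$, put $N_j=v^{q+j}$ for $1\le j\le L$. Choose $u_1=e_1$ uniformly in $\mathbb F_2^{N_1}$, and define
$$u_{j+1}=A_ju_j+e_{j+1}.$$
Here $A_j$ has $N_{j+1}$ random rows of weight three, and $e_{j+1}$ has noise rate $v^{-j}$.

Step $j$ has the parameters of the assumption with $n=N_j$ and $\delta=q/(q+j)$. Replace $u_2,\dots,u_L$ by uniform vectors, one at a time. Each replacement is undetectable by the assumption. Thus $u_L$ is indistinguishable from uniform, even given all the matrices.

Fix an index $z$ of $u_L$. Its row in $A_{L-1}$ names three indices of $u_{L-1}$. Each of these names three indices of $u_{L-2}$, and so on. We obtain an index $z_w$ for every word $w$ over $\{1,2,3\}$ of length less than $L$, with $z_w=z$ for the empty word. Unfolding the recursion gives
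$$u_L(z)=\bigoplus_w e_{L-|w|}(z_w).$$

There are $(3^L-1)/2\le d$ such words. Map $z$ to the point with coordinates $(z_w)_w$, padded with zeros. This map is injective and depends only on the matrices.

With probability $1-o(1)$, every $e_j$ has weight at most $2v^{q+1}$. Also,
$$e_j(z_w)=\bigoplus_{i:\,e_j(i)=1}\big([z_w\ge i]\oplus[z_w\ge i+1]\big).$$
So $u_L$ labels our $N_L$ points by a concept in $\mathcal P_s^d$, where $s=4dv^{q+1}$. Since $N_L=\Theta(s^{(q+L)/(q+1)})$, the supposed learner and Lemma 1 would distinguish $u_L$ from uniform. □

The exponent exceeds $1$ for $d\ge4$ and is unbounded as $d$ grows. Under the assumption, a sample size polynomial in both $s$ and $d$ is therefore impossible for parities, even if the exponent of the running time depends arbitrarily on $d$.

## 9. The Uniform Distribution

### 9.1. The Algorithm

Represent a hyperplane by an affine function $g(x)=a\cdot x-b$ with $\|a\|_\infty=1$. Target hyperplanes that miss $[0,1]^d$ contribute only a constant, so we disregard them and assume $|b|\le d$. Let $\kappa=\epsilon/(4d)$ and $I=[\kappa,1-\kappa]^d$.

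1. Draw $m$ examples. Let the *candidates* be the hyperplanes whose coefficients are multiples of $1/(Csm)$, for a large integer constant $C$.
2. Greedily choose a set $Q$ of candidates that separates every positive example from every negative one. Abort if this takes more than $t=\lceil2s\ln m\rceil+1$ candidates.
3. Draw $O(t/\epsilon)$ fresh examples and discard those outside $I$. By Gaussian elimination, find an $\mathbb F_2$-affine function of the indicators $[g\ge0]$, $g\in Q$, that is consistent with the remaining fresh examples. Return it.

Step 2 is the pair covering of Bshouty et al. The sample may be far too small to label the regions of $Q$. We show that it is nevertheless large enough to locate the hyperplanes that matter.

### 9.2. Analysis

**THEOREM 11.** *This algorithm learns $\mathcal P_s^d$ under the uniform distribution on $[0,1]^d$ in polynomial time, from $\tilde O(s^{(d+9)/2}/\epsilon^{d+1})$ noise-free examples.*

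Define the *impurity* of $Q$ to be the least error of a function that is constant on each region of $Q$.

**LEMMA 3.** *There is a constant $c>0$ with the following property. Let $f\in\mathcal P_s^d$ and $s,|Q|\le t$, and let $0<\rho\le\kappa/(8(d+1)t)$. Suppose the impurity of $Q$ is less than $c\rho\kappa^d/t^2$. Then $f$ agrees on $I$, outside a set of volume $O(t\rho)$, with an $\mathbb F_2$-affine function of the indicators of $Q$.*

PROOF. Let $\|g\|$ be the largest absolute value of a coefficient of $g$, including the constant term. Form a graph whose vertices are the target hyperplanes, with multiplicity, and the members of $Q$. Join $g$ and $g'$ when $\min_\pm\|g\pm g'\|\le\rho$. Call a component *bad* if it has odd size, contains no member of $Q$, and contains a hyperplane meeting $I$.

Suppose first that no component is bad. Up to complementation, the indicators of adjacent vertices differ only where $|g|\le(d+1)\rho$, a set of volume $O(\rho)$. Remove these sets for the edges of a spanning forest. On the rest of $I$, the target hyperplanes of each component contribute a constant, possibly plus the indicator of a member of $Q$. This is the desired conclusion.

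It remains to show that a bad component $K$ forces impurity $\Omega(\rho\kappa^d/t^2)$. We find many lines on which $K$ changes the label within a single region of $Q$.

Choose $g_0\in K$ that vanishes at some $z\in I$. After permuting coordinates, its last coefficient is $\pm1$. Orient every $g\in K$ so that $\|g-g_0\|\le t\rho$. The last coefficient of $g$ then has absolute value at least $1/2$.

Let $Y\subseteq[0,1]^{d-1}$ be the cube of radius $\kappa/(4d)$ around $(z_1,\dots,z_{d-1})$. For $y\in Y$ and $g\in K$,
$$|g(y,z_d)|\le\kappa/4+(d+1)t\rho\le3\kappa/8 .$$
So $g$ vanishes on the vertical line over $y$ at a height in $[\kappa/4,1-\kappa/4]$.

Take $g\in K$ and a vertex $g'\notin K$. Choose $\lambda$ so that $e=g'-\lambda g$ does not depend on the last coordinate. Then $e(y)$ is the value of $g'$ at the zero of $g$ over $y$. Both normals have norm $1$, so $\big||\lambda|-1\big|\le\|e\|$. Since $\|g\|\le d$,
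$$\rho<\min_\pm\|g\pm g'\|\le(d+1)\|e\|.$$

Let $w\le\rho/(2d+2)$. If $|e(y)|\le w$ anywhere in $Y$, then some linear coefficient of $e$ has absolute value at least $\|e\|/(2d)$. Otherwise the constant term would keep $|e|$ above $\|e\|/2$. Consequently $|e(y)|\le w$ on at most an $O(w/(\rho\kappa))$ fraction of $Y$.

There are at most $2t^2$ pairs $(g,g')$. Take $w=c'\rho\kappa/t^2$ with $c'$ small. Then $|e(y)|>w$ holds for all pairs simultaneously on at least half of $Y$. On the line over such a $y$, no hyperplane outside $K$ has a zero within distance $w$ of a zero of a member of $K$.

List the zeros of the members of $K$ on this line, with multiplicity. Split them into maximal runs with consecutive gaps at most $w$. Since $|K|$ is odd, some run has odd size.

Consider the open intervals of length $w$ immediately below and above this run. They lie in the unit cube and in one region of $Q$, and $f$ takes opposite constant values on them. Any function constant on regions therefore errs on length at least $w$ of this line. Integrating over $y$ gives impurity at least $w\operatorname{vol}(Y)/2=\Omega(\rho\kappa^d/t^2)$. □

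PROOF OF THEOREM 11. Rounding the target hyperplanes to candidates changes their indicators on total volume $O(1/(Cm))$. For large $C$, with probability at least $19/20$ this affects no example from Step 1. In that case $s$ candidates separate all oppositely labeled pairs. Each greedy step then covers at least a $1/s$ fraction of the remaining pairs, so Step 2 does not abort.

Put $\rho=c''\epsilon/t^2$ for a small constant $c''$, and let
$$\iota=c\rho\kappa^d/t^2=\Theta(\epsilon^{d+1}/t^4).$$
There are $\exp(O(t\log(sm)))$ sets of at most $t$ candidates, and each has $O(t^d)$ regions. By Theorem 2 and a union bound, a sample of size
$$m=O\big(t^{(d+1)/2}\log(sm)/\iota\big)=\tilde O\big(s^{(d+9)/2}/\epsilon^{d+1}\big)$$
has the following property with probability at least $19/20$: every such set of impurity at least $\iota$ has a region containing examples of both labels. Thus $Q$ has impurity less than $\iota$.

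Lemma 3 now applies, and its exceptional set has volume $O(c''\epsilon/t)$. For small $c''$, all fresh examples avoid this set with probability at least $19/20$. The linear system in Step 3 then has a solution.

There are at most $2^{t+1}$ affine functions. So, with probability at least $19/20$, every consistent one errs on volume at most $\epsilon/2$ within $I$. The complement of $I$ has volume at most $\epsilon/2$. The algorithm therefore succeeds with probability at least $4/5$. There are polynomially many candidates, so every step takes polynomial time. □

For $d\ge10$ this sample is polynomially smaller than the possible number of regions. By Theorem 7, the standard simulation of a learner making polynomially many single-example statistical queries cannot match it.

## 10. Concluding Remarks

For noise-free parities under arbitrary distributions, we have proved the exponent $d$ only for low-degree tests and statistical queries. Against all efficient learners we have only $\Omega(\log d)$, under sparse LPN. Our tight bounds against all efficient learners require either noise or general symmetric functions, and they rest on less standard assumptions. Obtaining the exponent $d$ from LPN remains open.

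Under the uniform distribution, our bounds leave an additive gap of $9/2$ in the exponent. We do not know whether every parity of $s$ halfplanes can be learned efficiently from $s^{2-\alpha}$ uniform examples for some $\alpha>0$.
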